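# A Short Proof of Submetric Learnability for Individual Fairness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Individual Fairness can only be enforced once a similarity metric is available. Ilvento showed that a useful approximation to an arbitrary metric can be learned from random representatives, provided that its distance threshold functions are learnable. That proof constructs a net and passes error guarantees through three nested learning procedures. We give a direct proof consisting of one application of Markov's inequality followed by the triangle inequality. It also strengthens the theorem: the term $6\gamma$ in the diffusion hypothesis becomes $2\gamma$. Two short supplements recover the original number of representatives and the original bounds on queries to the human arbiter.

## 1 Introduction

A classifier satisfies Individual Fairness [3] if the distance between the outcome distributions of any two people is at most their distance under a task-specific metric $D$. This requirement remains enforced when $D$ is replaced by a smaller function, a *submetric*. A submetric is only useful, however, if it keeps a good share of the true distances.

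The main theorem of Ilvento [4, Theorem 19, stated informally as Theorem 7] says that such a function can be learned efficiently and generalizes to unseen individuals. We give a simpler proof. This introduction sets out the model and the idea, and Section 2 discusses related work. The entire proof is in Section 4 and uses only the definitions of Section 1.3. Sections 3 and 5 count arbiter queries and representatives, and Section 6 discusses the hypotheses.

### 1.1 Model

We use the exact arbiter model of [4]. There is a finite universe $U$, a distribution $\mu$ on $U$ that we can sample, and an unknown metric $D:U\times U\to[0,1]$. None of our bounds depends on $|U|$. Training labels come from a human arbiter who answers three kinds of query:

- A *real-valued* query returns $D(x,y)$.
- A *triplet* query compares $D(r,x)$ with $D(r,y)$.
- A *quad* query compares $D(r,x)$ with $D(r',y)$.

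Real-valued queries are regarded as the expensive ones.

### 1.2 Contributions

**Removing the net.** The original proof shows that random representatives are close to every element of the dense part of $U$ simultaneously. The theorem, however, already allows an $\varepsilon$ fraction of exceptions. It is therefore enough to consider one random element, and no covering or packing argument is needed.

**Using a single exceptional set.** We put elements with no nearby representative and elements on which learning went wrong into one set, and bound its expected weight. This replaces the intermediate learners and their separate error analyses.

**Weakening the hypothesis.** Passing to a net triples the radius. Without that step, the loss $6\gamma$ becomes $2\gamma$.

### 1.3 Preliminary terminology and definitions

The following notions are from [4]. The *weight* of a set is its probability under $\mu$, and $B(x,\rho)=\{z:D(x,z)\le\rho\}$. We write $\Pr_{x,y}$ for probability over independent $x,y\sim\mu$.

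**Definition 1 (Nontriviality).** A function $h:U\times U\to[0,1]$ is *$(\beta,c)$-nontrivial* if $\Pr_{x,y}[D(x,y)>0\text{ and }h(x,y)\ge cD(x,y)]\ge\beta$.

**Definition 2 (Density).** For $b\in(0,1]$, the metric is *$(\gamma,a,b)$-dense* if some set $A$ of weight $a$ satisfies $\mu(B(x,\gamma))\ge b$ for every $x\in A$.

**Definition 3 (Diffusion).** The metric is *$(p,\zeta)$-diffuse* if $\Pr_{x,y}[D(x,y)\ge\zeta]\ge p$.

Fix a set $\mathcal T\subset[0,1]$ of $k\ge2$ thresholds with $0\in\mathcal T$, and let $\alpha$ be the largest gap between consecutive thresholds. The thresholds are understood to span the distances: no distance exceeds $t^*:=\min\{1,\max\mathcal T+\alpha\}$. This convention is implicit in [4], where the proof of Lemma 11 uses that rounding to $\mathcal T$ changes a distance by at most $\alpha$. Section 6.2 shows that the theorem fails without it.

The *threshold function* $T_t^r$ is the indicator of $B(r,t)$.

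**Assumption 1.** For every $r\in U$ and $t\in\mathcal T$ there is a learner $L_t^r(\varepsilon',\delta')$ with the following property for all $\varepsilon',\delta'\in(0,1]$. Given independent samples from $\mu$ labeled by $T_t^r$, it runs in time $\mathrm{poly}(1/\varepsilon',1/\delta')$ and outputs a binary hypothesis. With probability at least $1-\delta'$, the hypothesis differs from $T_t^r$ on weight at most $\varepsilon'$.

The assumption in [4] asks for this under every distribution. We need it only for $\mu$.

### 1.4 Generalizing from random representatives

**Theorem 1 (Informal).** *Under Assumption 1, if $D$ is $(\gamma,a,b)$-dense and $(p,\frac{2\gamma+\alpha}{1-c})$-diffuse, then one can efficiently learn a $(p-(1-a)^2-\varepsilon,\,c)$-nontrivial hypothesis that overestimates by $\alpha$ or more on at most an $\varepsilon$ fraction of pairs.*

For any representative $r$, the difference $D(r,y)-D(r,x)$ is at most $D(x,y)$, and it is nearly $D(x,y)$ when $r$ is close to $x$. So we need two things of an element: its rounded distances to the representatives should be predicted correctly, and, if it lies in $A$, some representative should be near it. A random element is very likely to have both properties.

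## 2 Related Work

The theorem and its framework are due to Ilvento [4], whose proof is the only one we know of. It has three parts:

- consistent underestimators and their merges (Lemmas 8, 10 and 11);
- a voting rule and two intermediate learners (Theorems 16 and 17);
- $\gamma$-nets, obtained by extracting a disjoint family of balls (Lemmas 3, 5, 6 and 18).

Our learner is Ilvento's with different parameters and with the vote replaced by a minimum. The triangle inequalities and the final count of pairs are also those of [4]; we prove them where they are used. What changes is the probabilistic analysis.

The tools are classical. Mapping a point to its distances from reference points, under the maximum norm, is Fréchet's embedding (see [6, Chapter 15]). Kleinberg, Slivkins and Wexler [5] used random reference points and the triangle inequality to estimate all but an $\varepsilon$ fraction of the distances in a doubling metric. Balcan and Blum [1] analyzed random landmarks by bounding the expected weight of badly served points and applying Markov's inequality, which is the device we use. The weight left far from a random sample is the *missing mass* studied in metric spaces by Berend and Kontorovich [2] and Maurer [7].

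Allowing a small fraction of exceptional pairs in Individual Fairness goes back to Rothblum and Yona [10]. Later work by Mukherjee et al. [8] and Olson et al. [9] learns fairness metrics of Mahalanobis form, and so does not cover the theorem considered here.

## 3 From human judgments to threshold labels

Theorem 1, like the original, takes labeled examples as given. Lemma 2 records what they cost. The sorting and merging follow [4]. We then search for each threshold directly, which makes the labels exact.

**Lemma 2.** *Given $r_1,\dots,r_m$ and $x_1,\dots,x_n$, all labels $T_t^{r_i}(x_j)$ with $t\in\mathcal T$ can be found using at most $mn\lceil\log_2 n\rceil$ triplet queries, $mn\lceil\log_2 m\rceil$ quad queries and $k\lceil\log_2(mn+1)\rceil$ real-valued queries.*

*Proof.* For each $i$, merge sort the pairs $(r_i,x_j)$ by distance using triplet queries. Merge the $m$ lists in $\lceil\log_2m\rceil$ rounds of at most $mn$ quad queries each. For each $t$, the pairs at distance at most $t$ form a prefix of the merged list. Binary search with real-valued queries finds its length. ∎

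## 4 Generalization

Algorithm 1 learns each element's rounded distances to $m$ random representatives, and compares two elements by the largest discrepancy.

> **Algorithm 1.** *Inputs: $\varepsilon,\delta,b$, the thresholds and their learners.*
>
> Set $m=\lceil\frac1b\ln\frac4{\varepsilon\delta}\rceil$ and $\eta=\frac{\varepsilon\delta}{8mk}$.
>
> 1. Draw $r_1,\dots,r_m\sim\mu$ independently.
> 2. For each $i\le m$ and $t\in\mathcal T$, obtain $h_{i,t}$ from $L_t^{r_i}(\eta,\eta)$, using sample points independent of the representatives.
> 3. Let $f_i(x)$ be the least $t\in\mathcal T$ with $h_{i,t}(x)=1$, or $t^*$ if there is none.
> 4. Return $h(x,y)=\max_i|f_i(x)-f_i(y)|$.

**Theorem 1 (Formal statement).** *Let $\varepsilon,\delta\in(0,1]$ and $c\in[0,1)$. Suppose that Assumption 1 holds and that $D$ is $(\gamma,a,b)$-dense and $(p,\frac{2\gamma+\alpha}{1-c})$-diffuse. Then Algorithm 1 runs in time $\mathrm{poly}(\frac1b,k,\frac1\varepsilon,\frac1\delta)$, and with probability greater than $1-\delta$ its output satisfies:*

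1. $\Pr_{x,y}[h(x,y)\ge D(x,y)+\alpha]\le\varepsilon$;
2. *$h$ is $(p-(1-a)^2-\varepsilon,\,c)$-nontrivial.*

*Proof.* The running time is that of $mk$ calls to learners with parameters $(\eta,\eta)$, which is polynomial as claimed.

Let $A$ be the set in Definition 2. Let $Z$ be the random set of elements $x$ such that

- (i) $h_{i,t}(x)\ne T_t^{r_i}(x)$ for some $i$ and $t$, or
- (ii) $x\in A$ and no representative lies in $B(x,\gamma)$.

**Failure probability.** Draw $x\sim\mu$ independently of the run of the algorithm. Over both sources of randomness, each of the $mk$ hypotheses errs at $x$ with probability at most $2\eta$. For each $x\in A$, event (ii) has probability at most $(1-b)^m<e^{-bm}\le\varepsilon\delta/4$. Hence

$$
\mathbb E\,\mu(Z)=\Pr[x\in Z]\le 2mk\eta+(1-b)^m<\varepsilon\delta/2 .
$$

By Markov's inequality, $\mu(Z)\le\varepsilon/2$ with probability greater than $1-\delta$. Fix such a run. A random pair then has a member in $Z$ with probability at most $\varepsilon$.

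**Overestimates.** If $x\notin Z$, then $f_i(x)$ is $D(r_i,x)$ rounded up to $\mathcal T\cup\{t^*\}$, so $0\le f_i(x)-D(r_i,x)<\alpha$. The triangle inequality gives

$$
D(x,y)-2D(r_i,x)\le D(r_i,y)-D(r_i,x)\le D(x,y).
$$

Therefore, for all $x,y\notin Z$ and all $i$,

$$
D(x,y)-2D(r_i,x)-\alpha\;<\;f_i(y)-f_i(x)\;<\;D(x,y)+\alpha. \tag{1}
$$

The upper bound, applied to $(x,y)$ and to $(y,x)$, gives $h(x,y)<D(x,y)+\alpha$. This proves the first claim.

**Nontriviality.** With probability at least $p-(1-a)^2-\varepsilon$, a random pair satisfies $(1-c)D(x,y)\ge2\gamma+\alpha$, has a member in $A$, and has no member in $Z$. Take such a pair, and assume by symmetry that $x\in A$. Since $x\notin Z$, some $r_i$ has $D(r_i,x)\le\gamma$. The lower bound in (1) gives

$$
h(x,y)>D(x,y)-2\gamma-\alpha\ge cD(x,y).
$$

Also $D(x,y)\ge\alpha>0$. This proves the second claim. ∎

Theorem 19 of [4] draws the same two conclusions from $(p,\frac{6\gamma+\alpha}{1-c})$-diffusion, which implies our hypothesis. Its time bound is $\mathrm{poly}(\frac1b\ln\frac1{b\delta},k,\frac1\varepsilon,\frac1\delta)$, which ours meets because $\frac1b\le\max\{e,\frac1b\ln\frac1{b\delta}\}$. Theorem 1 therefore contains it in full.

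## 5 Choosing the number of representatives

### 5.1 Representative set size

Algorithm 1 draws about $\frac1b\ln\frac4{\varepsilon\delta}$ representatives, whereas the algorithm of [4] draws $\frac1b\ln\frac2{b\delta}$. The theorem does not specify this number, but it affects the arbiter's workload. Proposition 3 shows that under the original diffusion hypothesis, averaging also justifies the original parameters.

**Proposition 3.** *Run Algorithm 1 with $m=\lceil\frac1b\ln\frac2{b\delta}\rceil$ and with the calls $L_t^{r_i}(\frac\varepsilon{2mk},\frac\delta{2mk})$. Then Theorem 1 holds with $6\gamma$ in place of $2\gamma$.*

*Proof.* Let $M$ be the set of $z$ for which $B(z,2\gamma)$ has weight at least $b$ but contains no representative. Then $\mathbb E\,\mu(M)\le(1-b)^m<b\delta/2$, so $\mu(M)<b$ with probability greater than $1-\delta/2$.

In that case, for each $x\in A$ the ball $B(x,\gamma)$ contains some $z\notin M$. The ball $B(z,2\gamma)$ includes $B(x,\gamma)$, so it has weight at least $b$ and must contain a representative. That representative is within $3\gamma$ of $x$.

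Now define $Z$ with radius $3\gamma$ in (ii). On the event above, no element satisfies (ii). With probability at least $1-\delta/2$ all $mk$ learners succeed, and the elements satisfying (i) then have weight at most $\varepsilon/2$. Thus $\mu(Z)\le\varepsilon/2$ with probability greater than $1-\delta$. The rest of the proof of Theorem 1 applies with $3\gamma$ in place of $\gamma$. ∎

### 5.2 Arbiter query complexity

**Corollary 3.1.** *Under either choice of parameters, let $n=\mathrm{poly}(m,k,\frac1\varepsilon,\frac1\delta)$ bound the number of examples read by one threshold learner. All training data can be produced with $O(k\log(mn))$ real-valued queries, $O(mn\log n)$ triplet queries and $O(mn\log m)$ quad queries.*

*Proof.* Neither proof uses independence between the learners. They may therefore share one sample of $n$ points, labeled by Lemma 2. ∎

With constant $k$, as assumed in [4], and the parameters of Proposition 3, these are the bounds of [4, Theorem 20].

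## 6 Discussion

### 6.1 Summary of main results

Both guarantees of Ilvento's theorem follow from bounding the expected weight of one exceptional set. We have worked throughout in the exact arbiter model of that theorem. The separate "too close to call" extension in [4, Section 7] is not treated here.

### 6.2 The thresholds must span the distances

To see that the convention of Section 1.3 is needed, give each point of a large, uniformly weighted universe one of three hidden colors, independently and uniformly. Put distinct points at distance $0.02$ if their colors agree and $1$ otherwise, and take $\mathcal T=\{0,0.01\}$. Each $T_t^r$ is the indicator of $\{r\}$, so Assumption 1 holds. With probability tending to one as $|U|$ grows, the metric is $(0.02,1,0.3)$-dense and $(0.6,1)$-diffuse.

For $c=1/2$, the two conclusions would force $h\ge1/2$ on weight at least $0.2-\varepsilon$ of differently colored pairs, but on weight at most $\varepsilon$ of equally colored pairs. Yet the learner examines a vanishing fraction of $U$, and all other colors are independent of its output. In expectation, the first weight is therefore twice the second, up to $o(1)$. This is a contradiction for small $\varepsilon$ and $\delta$.

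### 6.3 The loss of $2\gamma$

The remaining loss is inherent in taking differences of distances to representatives. Join two centers by an edge of length $\ell$, where $0<\ell\le1-2\gamma$, and attach many leaves to each by edges of length $\gamma$. Give each center weight $b<1/2$ and spread the rest evenly over the leaves. The resulting path metric is $(\gamma,1,b)$-dense. Leaves $x,y$ on opposite sides have $D(x,y)=\ell+2\gamma$, while $|D(r,x)-D(r,y)|=\ell$ for every $r\notin\{x,y\}$.

## References

[1] M.-F. Balcan and A. Blum. On a theory of learning with similarity functions. *ICML*, 2006.

[2] D. Berend and A. Kontorovich. The missing mass problem. arXiv:1111.2328, 2011.

[3] C. Dwork, M. Hardt, T. Pitassi, O. Reingold and R. Zemel. Fairness through awareness. *ITCS*, 2012.

[4] C. Ilvento. Metric learning for individual fairness. *FORC*, 2020. Numbering refers to the full version, arXiv:1906.00250.

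[5] J. Kleinberg, A. Slivkins and T. Wexler. Triangulation and embedding using small sets of beacons. *FOCS*, 2004; *Journal of the ACM*, 2009.

[6] J. Matoušek. *Lectures on Discrete Geometry*. Springer, 2002.

[7] A. Maurer. Concentration of the missing mass in metric spaces. arXiv:2206.02012, 2022.

[8] D. Mukherjee, M. Yurochkin, M. Banerjee and Y. Sun. Two simple ways to learn individual fairness metrics from data. *ICML*, 2020.

[9] C. Olson, L. Zhang, Z. Deng and P. Sur. Operationalizing individual fairness via gradient descent and Bradley–Terry models. arXiv:2605.23145, 2026.

[10] G. N. Rothblum and G. Yona. Probably approximately metric-fair learning. *ICML*, 2018.
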